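# Top scoring pair classifiers: tied votes and the arithmetic of class sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *top scoring pair* (TSP) classifier of Geman *et al.* (2004) takes a majority vote of all the pairs of genes that reach the top score. The bound of Denis (2013) on the weighted misclassification risk concerns the version that keeps only one of them. We determine how far this bound extends to the vote. Suppose that the class sizes $N_0,N_1$ are fixed, with sum $n$, and that there are $G\ge n^3$ genes. Then the vote is consistent uniformly over all distributions if and only if $\log G$ is negligible with respect to both $\min(N_0,N_1)$ and $\max(N_0,N_1)/\gcd(N_0,N_1)$. We give its worst-case excess risk up to a logarithmic factor. The single-pair rate holds for coprime sizes, while uniform consistency fails for equal sizes. With i.i.d. labels, the single-pair rate holds when $n\le G\le\exp(n^{1-\eta})$ for a fixed $\eta>0$.

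**Keywords:** Top scoring pair classifier; Majority vote; Ties; Lower bounds

## 1 Introduction

This article examines what happens to the TSP classifier when several pairs share the top score and all of them vote.

The method of Geman *et al.* (2004) scores a pair of genes by how much the frequency of one ordering of their expression levels differs between two classes. Empirical scores take few values compared with the number of pairs, so the maximum can be attained more than once. The original procedure then takes a majority vote of all the maximizers (see Afsari *et al.*, 2014, Section 2). Later variants break ties with a secondary score (Xu *et al.*, 2005) or use $k$ disjoint pairs (Tan *et al.*, 2005).

Denis (2013) observed that a top scoring pair minimizes a weighted misclassification risk. He proved that *one* empirical maximizer has excess risk $O(\sqrt{\log(G)/(np)})$, where $p$ is the probability of the rarer class, and left procedures with several pairs for future work. Aghbalou *et al.* (2023) obtain bounds in terms of $np$ for general classes of VC type, again for one minimizer.

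These results do not cover the vote, which is not a pair classifier. The general bound for a vote is twice the average risk of the voters (Langford and Shawe-Taylor, 2002), and this does not give consistency. Caponnetto and Rakhlin (2006) show that the empirical minimizers over a Donsker class are asymptotically close to each other, for a fixed class and an i.i.d. sample from a fixed distribution. This suggests that voting is harmless. We know of no analysis of the excess risk of the TSP vote.

We show that the worst-case effect of voting depends on $d=\gcd(N_0,N_1)$. For $G\ge n^3$, the worst-case excess risk is of order

$$\sqrt{\frac{\log G}{\min(N_0,N_1)}}+\prod_{y=0,1}\min\left(1,\sqrt{\frac{d\log G}{N_y}}\right),$$

truncated at 1, up to a logarithmic factor in the second term. The first term is the rate of a single pair. The second is of order one when $N_0=N_1$, and it is dominated by the first as soon as one subject is removed from such a sample. For equal sizes and $G\ge n^3$, we also find the score needed to be sure of beating a blind guess on average. It is of order $(\log(G)/n)^{1/3}$ for the vote, whereas order $(\log(G)/n)^{1/2}$ suffices for a single pair.

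Section 2 sets up the notation and defines the vote. Section 3 treats fixed class sizes, and Section 4 treats the i.i.d. sampling scheme of Denis (2013). Section 5 discusses what remains open. The theorems are proved in Section 6.

## 2 General framework

We fix the notation in Section 2.1 and define the voting classifier in Section 2.2.

### 2.1 Notations

A subject has a profile $X\in\mathbb R^G$, $G\ge2$, and a label $Y\in\{0,1\}$. Let $Q_y$ be the law of $X$ given $Y=y$, and write $Q_yh$ for the integral of $h$. The weighted misclassification risk of a classifier $t$, denoted $R_2$ by Denis (2013), is

$$R(t)=Q_0(t=1)+Q_1(t=0).$$

A blind guess has risk 1, and a classifier that is always wrong has risk 2.

For $J=(i,j)$ with $i<j$, let $Z_J=\mathbf 1\{X_i<X_j\}$. The set $\mathcal T$ of *rules* consists of all the $Z_J$ and $1-Z_J$, so that $\mathrm{card}(\mathcal T)\le G^2$. The best rule has risk $R^*=1-\Delta^*$, where $\Delta^*=\max_J|Q_1Z_J-Q_0Z_J|$.

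Except in Section 4, the sample consists of $N_y\ge1$ profiles from $Q_y$ for $y=0,1$, all independent. We denote the empirical laws by $\widehat Q_y$ and the corresponding risk by $\widehat R$. We set $n=N_0+N_1$ and

$$d=\gcd(N_0,N_1),\qquad \varepsilon_y=\sqrt{\frac{\log G}{N_y}},\qquad \varepsilon=\varepsilon_0+\varepsilon_1,\qquad \theta_y=\min(1,\sqrt d\,\varepsilon_y).$$

The letters $c,C$ denote positive universal constants that may change from line to line. Indexed constants are universal and fixed.

### 2.2 Definition of the voting TSP classifier

The empirical score of $J$ is $|\widehat Q_1Z_J-\widehat Q_0Z_J|$. Each pair with maximal score casts the vote $Z_J$ if $\widehat Q_1Z_J>\widehat Q_0Z_J$, and $1-Z_J$ otherwise. The classifier $\widehat\Phi$ returns the label with more votes. A draw goes to label 1; choosing label 0 or tossing a coin would change none of our results. We study

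$$\mathcal E(Q_0,Q_1)=E[R(\widehat\Phi)]-R^*\qquad\text{and}\qquad \mathcal E^*=\sup_{Q_0,Q_1}\mathcal E(Q_0,Q_1).$$

A minimizer of $\widehat R$ over $\mathcal T$ is called a *leader*. Every voter is a leader. Put $\Gamma_y=\max_{t\in\mathcal T}|Q_yt-\widehat Q_yt|$. Since $\mathcal T$ is closed under complement, Hoeffding's maximal inequality gives the first part of

$$E\Gamma_y\le\varepsilon_y,\qquad R(t)\le R^*+2(\Gamma_0+\Gamma_1)\quad\text{for every leader } t. \tag{1}$$

The second part is the usual bound for an empirical minimizer. Together they give Theorem 2 of Denis (2013) for fixed class sizes.

The next lemma lets us describe examples through a latent variable.

**Lemma 1.** *Let $g_1,\dots,g_m$ be $\{0,1\}$-valued functions of a latent variable, with $2m\le G$. There is a profile $X$, a function of that variable, for which $m$ of the $Z_J$ are $g_1,\dots,g_m$ and all the others are constant.*

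*Proof.* Take $X_{2i-1}=4i$ and $X_{2i}=4i+2g_i-1$ for $i\le m$, and $X_j=4j$ for $j>2m$. □

## 3 The vote with fixed class sizes

Section 3.1 gives an elementary example and Section 3.2 the main result. Section 3.3 describes how the strength of the signal limits the damage.

### 3.1 A vote that is almost always wrong

**Proposition 1.** *Let $N_0=N_1=N$, let $K>N$ be an integer, and let $G\ge2K^2$. There are $Q_0,Q_1$ under which every rule has risk $1$ and $E[R(\widehat\Phi)]\ge2-2N^2/K$.*

*Proof.* Divide each class into $K$ equally likely cells. For a cell $a$ of class 1 and a cell $a'$ of class 0, let $g_{a,a'}$ be the indicator of their union, and apply Lemma 1. All rules have risk 1.

With probability at least $1-N(N-1)/K$, no cell contains two training subjects. The voters are then of two kinds, with $N(K-N)$ members each:

- the $g_{a,a'}$ with $a$ occupied and $a'$ empty;
- the $1-g_{a,a'}$ with $a$ empty and $a'$ occupied.

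A new subject of class 0 in an empty cell receives label 1 from all voters of the second kind and from $N$ voters of the first. It is therefore misclassified. The same holds in class 1, so $R(\widehat\Phi)\ge2(1-N/K)$ on this event. □

Performance that is systematically worse than guessing is known as anti-learning (Kowalczyk and Chapelle, 2005). Here it is due entirely to the vote, since no voter is worse than a guess.

### 3.2 The worst-case excess risk

**Theorem 1.** *If $G\ge n$, then*

$$\mathcal E^*\le C\left(\varepsilon+\theta_0\theta_1\log\frac{e}{\max(\theta_0,\theta_1)}\right).$$

*If $G\ge n^3$, then $\mathcal E^*\ge c\min(1,\varepsilon+\theta_0\theta_1)$.*

The second term of the upper bound is at most $\min(\theta_0,\theta_1)$, because $x\log(e/x)\le1$ on $(0,1]$. Also $\theta_0\theta_1\ge\min(\theta_0,\theta_1)^2$. This gives the following consequences, in which $\asymp$ means equality up to universal constants.

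**Corollary 1.** *Assume $G\ge n^3$.*

*(i) Along any sequence of triples $(N_0,N_1,G)$, we have $\mathcal E^*\to0$ if and only if*

$$\frac{\log G}{\min(N_0,N_1)}\to0\qquad\text{and}\qquad\frac{\gcd(N_0,N_1)\log G}{\max(N_0,N_1)}\to0.$$

*(ii) If $N_0$ and $N_1$ are coprime, then $\mathcal E^*\asymp\min(1,\varepsilon)$.*

*(iii) If $N_0=rN_1$ for an integer $r\ge1$, then $\mathcal E^*\asymp\min\big(1,\sqrt{\log(G)/N_1}+\sqrt{\log(G)/r}\big)$.*

Thus, for $G\ge n^3$, the vote is not uniformly consistent in any design with a fixed number of controls per case.

The divisor $d$ enters as follows. Two leaders $s,t$ have the same empirical risk, so

$$\sigma(s,t):=\widehat Q_0(t-s)=\widehat Q_1(t-s)\in\tfrac1{N_0}\mathbb Z\cap\tfrac1{N_1}\mathbb Z=\tfrac1d\mathbb Z. \tag{2}$$

We shall see that two leaders typically almost coincide unless $|\sigma|$ is close to 1. In that case one of them nearly always answers 0, the other nearly always answers 1, and their votes can cancel. By (2), such a tie requires a certain count in class $y$ to be a multiple of $N_y/d$. This is the origin of the factor $\theta_y$.

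Theorem 1 is proved in Section 6.2.

### 3.3 The role of the top score

**Theorem 2.** *(i) For all class sizes, if $G\ge n$ and $\Delta^*\ge\varepsilon$, then $\mathcal E(Q_0,Q_1)\le C\varepsilon/\sqrt{\Delta^*}$.*

*(ii) There is $c_0>0$ with the following property. If $N_0=N_1$, $G\ge n^3$ and $\varepsilon\le\delta\le c_0$, then some $Q_0,Q_1$ satisfy $\delta\le\Delta^*\le7\delta$ and $\mathcal E(Q_0,Q_1)\ge c\varepsilon/\sqrt\delta$.*

A top score bounded away from zero therefore restores the rate $\varepsilon$. For weaker signals the two procedures differ. By (1), a single leader has expected risk below 1 once $\Delta^*>2\varepsilon$. By (i), the vote has this property once $\Delta^*\ge C\varepsilon^{2/3}$. By (ii), for equal sizes, $G\ge n^3$ and small $\varepsilon$, its expected risk can exceed 1 while $\Delta^*\ge c\varepsilon^{2/3}$.

Theorem 2 is proved in Section 6.3.

## 4 The vote with random class sizes

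We now take $n$ i.i.d. copies of $(X,Y)$ and let $p=\min_yP(Y=y)>0$. The class sizes rarely have a large common divisor, and the bound of Denis (2013) extends to the vote.

**Theorem 3.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for every distribution and $n\le G\le\exp(n^{1-\eta})$,*

$$E\left[\big(R(\widehat\Phi)-R^*\big)\mathbf 1\{0<N_1<n\}\right]\le C_\eta\sqrt{\frac{\log G}{np}}.$$

For $n^3\le G\le\exp(n^{1-\eta})$, the vote is thus uniformly consistent when the labels are tosses of a fair coin. It is not when each class has exactly $n/2$ subjects. Theorem 3 is proved in Section 6.4.

## 5 Discussion

The lower bounds use artificial distributions. They show which guarantees are impossible, and do not say how often the vote fails on expression data. Any tie-breaking that keeps one pair, such as the secondary score of Xu *et al.* (2005), avoids the problem by (1).

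The criterion of Corollary 1 is exact, but we have not removed the logarithm from Theorem 1 in general. That factor equals 1 when $\min(N_0,N_1)\le d\log G$. We also leave open the worst-case rate for $G<n^3$, and the validity of Theorem 3 when $\log G=n^{1-o(1)}$.

## 6 Proofs

We establish four lemmas and then the three theorems. The Hoeffding and Bernstein inequalities, and their maximal forms, can be found in Boucheron *et al.* (2013).

### 6.1 Four preliminary lemmas

Lemmas 2 and 3 compare minimizers on samples that differ by one observation, a standard device in the theory of stability (Kearns and Ron, 1999; Shalev-Shwartz *et al.*, 2010). Lemma 4 perturbs the data in favour of the current minimizer, in the spirit of the isolation lemma of Mulmuley *et al.* (1987).

Let $\mathcal A$ be the event that two leaders $s,t$ satisfy $7/8\le\sigma(s,t)<1$.

**Lemma 2.** *For all $Q_0,Q_1$, we have $\mathcal E(Q_0,Q_1)\le C\varepsilon+2P(\mathcal A)$.*

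*Proof.* Let $D_y$ be the maximum of $Q_y|t-s-\sigma(s,t)|$ over leaders $s,t$. We first show that

$$ED_y\le2\varepsilon_y. \tag{3}$$

Add an independent profile $x\sim Q_y$ to class $y$. The empirical risk becomes

$$\widehat R^+(t)=\widehat R(t)+\frac{u_t(x)}{N_y+1},\qquad u_t=(1-2y)(t-\widehat Q_yt).$$

The process $\widehat R^+$ is the average of the $N_y+1$ empirical risks obtained by deleting one profile of class $y$. Each has the law of $\widehat R$, so $E\min\widehat R^+\ge E\min\widehat R$. For the leaders $s,t$ attaining $D_y$, this yields

$$0\le E\,Q_y\min(u_s,u_t)=\tfrac12E\,Q_y(u_s+u_t)-\tfrac12ED_y\le E\Gamma_y-\tfrac12ED_y,$$

which proves (3).

The event $\mathcal A\cup\{D_0\ge1/8\}$ contributes at most $2P(\mathcal A)+32\varepsilon$ to the excess risk. Outside it, every $\sigma(s,t)$ is at distance less than $1/8$ from an integer, because $t-s$ is integer-valued. Two cases remain.

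In the first case, $|\sigma(s,t)|<1/8$ for all leaders. Then $Q_y(s\ne t)\le\frac87D_y$. The vote differs from a given leader $s$ only where at least half of the voters do. Markov's inequality gives $R(\widehat\Phi)\le R(s)+3(D_0+D_1)$. By (1) and (3), this case contributes at most $C\varepsilon$.

In the second case, $\sigma(s,t)=1$ for some leaders, so $s=0$ and $t=1$ on the whole sample. Then $\min\widehat R=1$. Since $\widehat R(1-g)=2-\widehat R(g)$, every rule $g$ is a leader. If $0<\widehat Q_0g<1$, one of $\sigma(s,g)$ and $\sigma(g,t)$ lies in $[1/2,1)$, which we have excluded. Hence $\widehat Q_0g=\widehat Q_1g\in\{0,1\}$ for all $g$, and all training profiles give the same value $z$ to $Z=(Z_J)_J$. The vote is a function of $Z$, so

$$R(\widehat\Phi)\le1+\sum_yQ_y(Z\ne z)\le R^*+\sum_y\big(\Gamma_y+Q_y(Z\ne z)\big).$$

The expectation of $Q_y(Z\ne z)$ on this event is at most $\sum_zQ_y(Z=z)^{N_y}Q_y(Z\ne z)\le1/N_y$. This case also contributes at most $C\varepsilon$. □

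To bound $P(\mathcal A)$ we select two rules at once. In class $y$, a *couple* $\pi=(s,t)\in\mathcal T^2$ defines four regions:

$$U_\pi=\{s=0,t=1\},\quad V^\circ_\pi=\{s=1,t=0\},\quad V^+_\pi=\{s=t=y\},\quad V^-_\pi=\{s=t\ne y\}.$$

Put $\alpha_y(\pi)=Q_y(s=t)$. By Bernstein's inequality and a union bound, there is $C_0\ge1$ such that the following event $\Omega$ has probability at least $1-G^{-2}$: for both classes and every region $F$ of every couple,

$$|\widehat Q_y(F)-Q_y(F)|\le C_0\left(\varepsilon_y\sqrt{Q_y(F)}+\varepsilon_y^2\right). \tag{4}$$

A *family* is a nonempty, nonrandom, totally ordered set $\mathcal P$ of couples such that $Q_y(U_\pi)\ge3/4$ for both $y$ and all $\pi\in\mathcal P$. Given a family, let $\widehat\pi=(\widehat s,\widehat t)$ be its first minimizer of $\widehat R(s)+\widehat R(t)$. Define

$$W=\widehat R(\widehat s)-\widehat R(\widehat t)=(\widehat Q_1-\widehat Q_0)(\widehat t-\widehat s),\qquad f(w)=P(W=w),$$

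and let $\bar f(S)$ be the average of $f$ over a finite set $S$.

For a given class $y$, let $X^1$ be its first profile. Let $\widehat\pi^-$ be the couple selected when $X^1$ is deleted and the other profiles keep their weights $1/N_0$ or $1/N_1$. Set $\kappa_y=P(\widehat\pi^-\ne\widehat\pi)$.

**Lemma 3.** *For every family, $\kappa_y\le C\varepsilon_y\max_{\pi\in\mathcal P}\sqrt{\alpha_y(\pi)+\varepsilon_y^2}$.*

*Proof.* On class $y$, the total loss of a couple is $1+h_\pi$, where $h_\pi=\mathbf 1_{V_\pi^-}-\mathbf 1_{V_\pi^+}$. The optimality of the two selected couples gives $h_{\widehat\pi}(X^1)\le h_{\widehat\pi^-}(X^1)$. If equality holds, both couples minimize both criteria, and so they coincide. Therefore

$$\mathbf 1\{\widehat\pi^-\ne\widehat\pi\}\le h_{\widehat\pi^-}(X^1)-h_{\widehat\pi}(X^1). \tag{5}$$

The couple $\widehat\pi^-$ is independent of $X^1$, and $\widehat\pi$ is symmetric in the profiles of class $y$. Taking expectations,

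$$\kappa_y\le E\big[Q_yh_{\widehat\pi^-}-Q_yh_{\widehat\pi}\big]+E\max_{\pi\in\mathcal P}(Q_y-\widehat Q_y)h_\pi.$$

The first term is at most $\kappa_y/2$, because $|Q_yh_\pi|\le1/4$. The second involves at most $G^4$ functions with $|h_\pi|\le1$ and $Q_yh_\pi^2=\alpha_y(\pi)$. Bernstein's maximal inequality bounds it by the stated quantity. □

The next lemma spreads the mass of $W$ along arithmetic progressions.

**Lemma 4.** *Assume $G\ge n$. Fix a family, a class $y$, and a symbol $V\in\{V^+,V^-,V^\circ\}$. Suppose that $Q_y(V_\pi)\ge\mu\ge0$ throughout the family, and put*

$$k=\max\left(1,\left\lfloor\frac{\sqrt\mu}{2C_0\varepsilon_y}\right\rfloor\right).$$

*There is $\tau\in\{\pm1/N_y,\pm2/N_y\}$ such that every nonempty finite set $S$ whose translates $S+i\tau$, $0\le i<k$, are disjoint satisfies*

$$\bar f(S)\le C\,\bar f\Big(\bigcup_{0\le i<k}(S+i\tau)\Big)+\frac{C\Lambda}{\mathrm{card}(S)}.$$

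*Here $\Lambda=0$ if $k=1$. Otherwise $\Lambda=\kappa_y+1/n$ for $V=V^\pm$, and $\Lambda=\kappa_y/\mu+1/n$ for $V=V^\circ$.*

We call an application of this lemma a *move* in class $y$, of length $k$ and cost $\Lambda$. Note that $k\ge c\sqrt{\mu+\varepsilon_y^2}/\varepsilon_y$.

*Proof.* We may assume $k\ge2$, so that $1/n\le\mu\le1/4$. Let $(F,F')$ be $(U,V^+)$, $(V^-,U)$ or $(U,V^\circ)$, according to $V$.

Replace $X^1$ by an independent $x\sim Q_y$, and denote by $\widehat\pi'$ and $W'$ the new couple and the new value of $W$. The function $t-s$ equals $1$ on $U_\pi$, $0$ on $V_\pi^\pm$ and $-1$ on $V_\pi^\circ$. Hence there is a fixed $\tau$ of the stated form such that $W'=W+\tau$ whenever $\widehat\pi'=\widehat\pi$, $X^1\in F_{\widehat\pi}$ and $x\in F'_{\widehat\pi}$. Setting

$$\rho_\pi=\frac{\mathbf 1\{X^1\in F_\pi,\ x\in F'_\pi\}}{Q_y(F_\pi)\,Q_y(F'_\pi)},$$

we obtain

$$\rho_{\widehat\pi}\mathbf 1\{W=w\}\le\rho_{\widehat\pi'}\mathbf 1\{W'=w+\tau\}+\rho_{\widehat\pi}\mathbf 1\{W=w,\ \widehat\pi'\ne\widehat\pi\}.$$

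Integrate out $x$ on the left, and $X^1$ in the first term on the right. By symmetry in the profiles, these two terms have expectations

$$E\left[\frac{\widehat Q_y(F_{\widehat\pi})}{Q_y(F_{\widehat\pi})}\mathbf 1\{W=w\}\right]\qquad\text{and}\qquad E\left[\frac{\widehat Q_y(F'_{\widehat\pi})}{Q_y(F'_{\widehat\pi})}\mathbf 1\{W=w+\tau\}\right].$$

Both ratios are at most $n$, and by (4) they lie in $[1-1/k,1+1/k]$ on $\Omega$. Consequently

$$f(w)\le(1+4/k)f(w+\tau)+\lambda(w), \tag{6}$$

where $\lambda\ge0$ and

$$\sum_w\lambda(w)\le3nG^{-2}+2L,\qquad L=E\big[\rho_{\widehat\pi}\mathbf 1\{\widehat\pi'\ne\widehat\pi\}\big].$$

We bound $L$ using (5) and its analogue for $(\widehat\pi^-,\widehat\pi',x)$.

- Let $V=V^+$. If $\widehat\pi^-=\widehat\pi$ and $x\in V^+_{\widehat\pi}$, then $\widehat\pi'=\widehat\pi$. Thus $L\le E[\rho_{\widehat\pi}\mathbf 1\{\widehat\pi^-\ne\widehat\pi\}]$. Integrating out $x$ gives $L\le\frac43\kappa_y$.
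- Let $V=V^-$. If $X^1\in V^-_{\widehat\pi}$, then $\widehat\pi^-=\widehat\pi$. Thus $L\le E[\rho_{\widehat\pi^-}\mathbf 1\{\widehat\pi'\ne\widehat\pi^-\}]$. Integrating out $X^1$ gives $L\le\frac43\kappa_y$.
- Let $V=V^\circ$. Then $\rho_\pi\le4/(3\mu)$ and $P(\widehat\pi'\ne\widehat\pi)\le2\kappa_y$.

In all cases $\sum_w\lambda(w)\le C\Lambda$. Now iterate (6) and sum over $S$. As the translates are disjoint, each $\lambda(w)$ is used at most once. So for every $i<k$,

$$\sum_{w\in S}f(w)\le e^4\sum_{w\in S+i\tau}f(w)+C\Lambda.$$

Averaging over $i$ and dividing by $\mathrm{card}(S)$ completes the proof. □

The last lemma supplies the distributions for the lower bounds.

**Lemma 5.** *Assume that $G\ge n^3$ and that $n\ge n_0$, a universal constant. Put $B=\lfloor G/(6n^2)\rfloor$. Let $v\in[6/\min(N_0,N_1),1/2]$ be such that both $m_y=vN_y$ are even integers. Define $q_y$ by $P(\mathrm{Bin}(N_y,q_y)\ge m_y)=1/B$, and put $q=\max(q_0,q_1)$. Let $S_0^*,S_1^*$ be independent, where $S_y^*$ has the law $\mathrm{Bin}(N_y,q_y)$ conditioned to be at least $m_y$.*

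*(a) We have $q_y=(1-\zeta_y)v$ with $\zeta_y\ge c\min(1,\sqrt{\log(G)/m_y})$. Moreover, $P(S_y^*\ge m_y+j)\le(1-\zeta_y)^j$ for all integers $j\ge0$.*

*(b) There are $Q_0,Q_1$ with $|\Delta^*-q|\le n^{-2}$ and*

$$\mathcal E(Q_0,Q_1)\ge c\,P(S_0^*/N_0=S_1^*/N_1)-C\varepsilon.$$

*Proof.* For $n_0$ large, $B\ge G^{1/3}/12\ge n/12$ and $\log(B/4)\ge\frac14\log G$.

(a) An integer mean of a binomial law is also a median (Kaas and Buhrman, 1980). Hence $P(\mathrm{Bin}(N_y,v)\ge m_y)\ge1/2$, and $0<\zeta_y<1$. If $\zeta_y\le1/2$, the Cauchy–Schwarz inequality applied to the likelihood ratio gives

$$\frac14\le\frac1B\left(1+\frac{(v-q_y)^2}{q_y(1-q_y)}\right)^{N_y}\le\frac{\exp(4m_y\zeta_y^2)}B.$$

This proves the bound on $\zeta_y$. For $j\ge m_y$, the ratio of the binomial probabilities at $j+1$ and at $j$ is

$$\frac{(N_y-j)q_y}{(j+1)(1-q_y)}\le\frac{(1-v)q_y}{v(1-q_y)}\le1-\zeta_y,$$

and the tail bound follows.

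(b) *The distribution.* Put $K=n^2$. A subject of class $y$ falls in one of $K+N_y$ equally likely cells. Independently, it carries each of $B$ independent marks with probability $q_y$.

For a mark $i$ of class $y$ and a cell $a$ of class $1-y$, define a rule $g_{y,i,a}$, said to be of type $y$. It answers $y$ on the subjects of class $y$ with mark $i$ and on the subjects in cell $a$. It answers $1-y$ elsewhere. There are $B(2K+n)\le G/2$ such rules, so Lemma 1 applies. Since $R(g_{y,i,a})=1-q_y+1/(K+N_{1-y})$, we have $|\Delta^*-q|\le n^{-2}$.

*The voters.* Let $S_{y,i}$ count the training subjects of class $y$ with mark $i$, and let $H_a$ count those in cell $a$. Then

$$1-\widehat R(g_{y,i,a})=S_{y,i}/N_y-H_a/N_{1-y}.$$

Let $\Omega_1$ be the event that all $H_a\le2$ and $\max_iS_{0,i}\ge m_0/2$. Stopping at the $(m_0/2)$-th success shows that $1/B\le P(S_{0,i}\ge m_0/2)^2$. Therefore

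$$P(\Omega_1^c)\le n^3/K^2+e^{-\sqrt B}\le C/n.$$

On $\Omega_1$ the top score is at least $v/2\ge3/\min(N_0,N_1)$. For complemented rules and constants, $1-\widehat R$ is at most $2/\min(N_0,N_1)$. So the voters are exactly the $g_{y,i,a}$ for which $a$ is empty and $(y,i)$ maximizes $S_{y,i}/N_y$.

Let $T_y$ be the probability, given the sample, that a new subject of class $y$ carries a mark maximizing $S_{y,i}$ over $i$. Clearly $T_y\ge q_y$. If $M_j$ denotes the largest count of a mark among $j$ subjects of class $y$, then $ET_y=EM_{N_y+1}-EM_{N_y}$. Averaging over the deletion of one subject shows that $EM_j/j$ is nonincreasing. With Hoeffding's maximal inequality, we get

$$ET_y\le EM_{N_y}/N_y\le q_y+\varepsilon_y.$$

Thus $\Xi=\sum_y(T_y-q_y)$ is nonnegative, and $E\Xi\le\varepsilon$.

*The outcome of the vote.* On $\Omega_1$, let $b$ be the number of voters of type 0 minus the number of type 1. Consider a new subject who carries no maximizing mark of its class. The lead of label 1 over label 0 is at most $b$ if the subject is in class 1, and at least $b$ if it is in class 0.

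If $b\ne0$, all such subjects in one of the classes are misclassified. If $b=0$, both types are present, so both inequalities are strict for subjects in empty cells. These subjects are then misclassified in both classes. The occupied cells have total mass at most $1/n$ under $Q_0+Q_1$. As $q\le1/2$, it follows that on $\Omega_1$,

$$R(\widehat\Phi)\ge1-q+\tfrac12\mathbf 1\{b=0\}-\Xi-1/n.$$

Hence $\mathcal E(Q_0,Q_1)\ge\frac12P(\Omega_1\cap\{b=0\})-C\varepsilon$.

Finally, suppose that all $H_a\le1$, that each class has exactly one mark with $S_{y,i}\ge m_y$, and that these two marks have the same frequency $S_{y,i}/N_y$. Then $\Omega_1$ holds and there are exactly $K$ voters of each type, so $b=0$. By independence, this event has probability at least

$$\tfrac12(1-1/B)^{2(B-1)}P(S_0^*/N_0=S_1^*/N_1).$$

Since $(1-1/B)^{B-1}\ge1/e$, part (b) follows. □

### 6.2 Proof of Theorem 1

**Upper bound.** We may assume that $\varepsilon$ is below a small universal constant. By Lemma 2, it suffices to bound $P(\mathcal A\cap\Omega)$.

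*Step 1: the families.* By (2), a couple $\pi$ witnessing $\mathcal A$ satisfies, in both classes,

$$\widehat Q_y(V_\pi^+)+\widehat Q_y(V_\pi^-)+2\widehat Q_y(V_\pi^\circ)=1-\sigma\in[1/d,1/8].$$

On $\Omega$, inequality (4) then implies, for some $c_1\in(0,1/2]$ and both $y$,

$$Q_y(U_\pi)\ge3/4,\qquad\alpha_y(\pi)+Q_y(V_\pi^\circ)+\varepsilon_y^2\ge3c_1/d. \tag{7}$$

For a couple satisfying (7), put

$$\beta_y(\pi)=\min\left(1,\sqrt{d\,(\alpha_y(\pi)+\varepsilon_y^2)}\right)\in[\theta_y,1].$$

Partition these couples into families according to:

- the number $\beta\in\{1,1/2,1/4,\dots\}$ with $\beta/2<\max_y\beta_y(\pi)\le\beta$;
- the first class attaining this maximum;
- for each class, whether $Q_y(V_\pi^+)\ge Q_y(V_\pi^-)$, and whether $\alpha_y(\pi)\ge c_1/d$.

There are at most 32 families for each $\beta$, and $\beta\ge\max(\theta_0,\theta_1)$. If a family contains a witness of $\mathcal A$, its selected couple consists of two leaders, so $W=0$. We shall prove that, in each family,

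$$f(0)\le C(\theta_0\theta_1+\beta\varepsilon). \tag{8}$$

Summing (8) over the families gives the upper bound, since the values of $\beta$ have sum at most 2.

*Step 2: the moves.* Fix a family. By symmetry, suppose that class 0 attains the maximum. We have $\alpha_y+\varepsilon_y^2\le\beta_y^2\le\beta^2$ and $\varepsilon_y\le\theta_y\le\beta$. Lemma 3 therefore gives

$$\kappa_y+1/n\le C\beta\varepsilon_y\le C\beta\theta_y. \tag{9}$$

There is a *short move* in class 0. It uses the heavier of $V^\pm$, with $\mu=\frac12\big(\beta^2/(4d)-\varepsilon_0^2\big)_+$. Its length is at least $c\beta/\theta_0$, and its cost is at most $C\beta\varepsilon$ by (9).

In each class $y$ there is also a *long move*, of length at least $c/\theta_y$ and cost at most $C\beta\theta_y$. It is chosen as follows.

- If $\alpha_y\ge c_1/d$ in the family, use the heavier of $V^\pm$ with $\mu=c_1/(2d)$. The cost is bounded by (9).
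- If $\alpha_y<c_1/d$ and $\varepsilon_y^2\le c_1/d$, use $V^\circ$ with $\mu=c_1/d$, as (7) allows. Here $\theta_y=\sqrt d\,\varepsilon_y$ and $d(\alpha_y+\varepsilon_y^2)=\beta_y^2\le\beta^2$. Lemma 3 gives $\kappa_y/\mu\le C\beta\sqrt d\,\varepsilon_y=C\beta\theta_y$.
- Otherwise $\theta_y\ge\sqrt{c_1}$, and the trivial move with $\mu=0$ suffices.

All these moves have $\mu\le1/d$. If a move in class $y$ has length $k\ge2$, then $2k\le k^2\le N_y/d$. Its step therefore satisfies $(k-1)|\tau|<1/d$.

Take one move in each class, with steps $\tau_0,\tau_1$ and lengths $k_0,k_1$. If $i\tau_0=j\tau_1$ with $|i|<k_0$ and $|j|<k_1$, this number is a multiple of $1/d$ of absolute value less than $1/d$. So $i=j=0$. Thus the numbers $i\tau_0+j\tau_1$, for $0\le i<k_0$ and $0\le j<k_1$, are distinct. This provides the disjointness required by Lemma 4 below.

*Step 3: spreading the atom.* Apply the short move to $\{0\}$. It produces a progression $S_1$ with at least $c\beta/\theta_0$ elements, and

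$$f(0)\le C\bar f(S_1)+C\beta\varepsilon.$$

Apply the long move of class 1 to $S_1$. It produces a set $S_2$ with

$$\bar f(S_1)\le C\bar f(S_2)+C\frac{\beta\theta_1}{\beta/\theta_0}=C\bar f(S_2)+C\theta_0\theta_1.$$

The set $S_2$ is a disjoint union of progressions with the step of that move, each having at least $c/\theta_1$ elements. One of them, $S_3$, satisfies $\bar f(S_3)\ge\bar f(S_2)$.

Apply the long move of class 0 to $S_3$. It produces a set $S_4$ with at least $c/(\theta_0\theta_1)$ elements. Since $f$ has total mass 1,

$$\bar f(S_3)\le\frac{C}{\mathrm{card}(S_4)}+C\beta\theta_0\theta_1\le C\theta_0\theta_1.$$

This proves (8).

**Lower bound.** We first recall why $\mathcal E^*\ge c\min(1,\varepsilon)$. The argument is the classical hypercube construction (see Devroye and Lugosi, 1995).

Suppose that $N_1\le N_0$. Put $k=\lfloor\log_2G\rfloor-1$ and $\gamma=\frac12\min(1,\sqrt{k/N_1})$. The latent variable $(i,z)\in\{1,\dots,k\}\times\{\pm1\}$ is uniform in class 0. In class 1 it has probabilities $(1+\gamma z\omega_i)/(2k)$, where $\omega\in\{\pm1\}^k$. Lemma 1 realizes the $2^k$ rules $\mathbf 1\{z=\omega_i\}$ simultaneously.

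The rule indexed by the true $\omega$ is optimal, and disagreeing with it at one point costs $\gamma/(2k)$. If two vectors $\omega$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is at most $3N_1\gamma^2/k\le3/4$. By Pinsker's inequality, on average over $\omega$, any classifier disagrees with the optimal rule at each point with probability at least $c$. Hence $\mathcal E^*\ge c\gamma\ge c\min(1,\varepsilon)$.

This already proves the lower bound if $\varepsilon\ge1$ or $n<n_0$. It also does so if $d<12$, since then $\theta_0\theta_1\le\sqrt{12}\,\varepsilon$.

In the remaining case, apply Lemma 5 with $v=6/d$. Part (a) gives $P(S_y^*=m_y)\ge\zeta_y\ge c\theta_y$. As $m_0/N_0=m_1/N_1$, part (b) gives $\mathcal E^*\ge c\theta_0\theta_1-C\varepsilon$. A suitable convex combination with $\mathcal E^*\ge c\varepsilon$ completes the proof. □

### 6.3 Proof of Theorem 2

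(i) We may again assume that $\varepsilon$ is small. Let $\Omega'$ be the event that a fixed best rule has $\widehat R\le1-\Delta^*/2$. Since $\Delta^*\ge\varepsilon$, Hoeffding's inequality gives

$$1-P(\Omega')\le\exp\left(-\frac{(\Delta^*)^2}{2(1/N_0+1/N_1)}\right)\le G^{-1/2}\le C\varepsilon.$$

On $\mathcal A\cap\Omega\cap\Omega'$, a witness $\pi=(s,t)$ has $Q_y(U_\pi)\ge3/4$ in both classes, and

$$\sum_y\widehat Q_y(V_\pi^+)\ge2-\widehat R(s)-\widehat R(t)\ge\Delta^*.$$

By (4) and $\varepsilon_y^2\le\varepsilon\Delta^*$, it has $Q_y(V_\pi^+)\ge c\Delta^*$ for some $y$.

For each $y$, consider the family of couples with these population properties, if it is nonempty. Lemma 4 with $V=V^+$ and $S=\{0\}$, together with Lemma 3, gives

$$f(0)\le C/k+C\varepsilon\le C\varepsilon/\sqrt{\Delta^*}.$$

Hence $P(\mathcal A)\le C\varepsilon/\sqrt{\Delta^*}$, and Lemma 2 concludes.

(ii) Write $N=N_0=N_1$ and $m=2\lceil2N\delta\rceil$. If $c_0$ is small, then $n\ge n_0$ and

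$$6\log G<8\sqrt{N\log G}\le4N\delta\le m\le6N\delta.$$

So Lemma 5 applies with $v=m/N$, and $q_0=q_1=q$.

If $q\le v/2$, Chernoff's bound would give $1/B\le e^{-m/6}<1/G$, which is false. Thus $2\delta\le q\le6\delta$, and $\delta\le\Delta^*\le7\delta$.

By Lemma 5(a), $\zeta=\zeta_0=\zeta_1\ge c\varepsilon/\sqrt\delta$. The common law of $S_0^*$ and $S_1^*$ puts mass at least $1-1/e$ on $\lceil1/\zeta\rceil$ values. The Cauchy–Schwarz inequality gives $P(S_0^*=S_1^*)\ge c\zeta$. By Lemma 5(b),

$$\mathcal E(Q_0,Q_1)\ge c\varepsilon/\sqrt\delta-C\varepsilon.$$

The second term is at most half of the first when $c_0$ is small. □

### 6.4 Proof of Theorem 3

We apply Theorem 1 conditionally on the labels. Its bound is symmetric in the classes, so we take $P(Y=1)=p$. We may assume that $\varepsilon_*=\sqrt{\log(G)/(np)}\le1$.

By Chebyshev's inequality, $N_1\ge np/2$ and $N_0\ge n/4$ outside an event of probability at most $C/(np)\le C\varepsilon_*$. We discard that event. Then $\varepsilon\le C\varepsilon_*$, and the logarithm in Theorem 1 is at most $C\log n$.

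The law of $N_1$ is unimodal, with atoms at most $C/\sqrt{np}$. Hence any set $I$ of integers at mutual distances at least $j\ge1$ satisfies

$$P(N_1\in I)\le C/j+C/\sqrt{np}. \tag{10}$$

Indeed, set aside the point of $I$ nearest to the mode on each side. The probability of any other point is at most the average probability of the $\lceil j\rceil$ integers next to it on the side of the mode, and these blocks are disjoint.

Note that $d=\gcd(N_1,n)$. If $d\ge n^{3/4}$, then $N_1/n$ is a fraction with denominator at most $n^{1/4}$. The corresponding values of $N_1$ are at least $\sqrt n$ apart. By (10), this event has probability at most $C\varepsilon_*$.

For a divisor $j<n^{3/4}$ of $n$, (10) gives $P(d=j)\le C/j+C/\sqrt{np}$. When $d=j$ we have both

$$\theta_0\theta_1\le j\varepsilon_0\varepsilon_1\le Cj\varepsilon_*n^{-\eta/2}\qquad\text{and}\qquad\theta_0\theta_1\le\theta_0\le Cn^{-1/8}\sqrt{\log G}.$$

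Each such divisor therefore contributes at most $C\varepsilon_*(n^{-\eta/2}+n^{-1/8})\log n$ to the expectation of the second term in Theorem 1. The number of divisors of $n$ is $O(n^a)$ for every $a>0$. The sum of these contributions is thus at most $C_\eta\varepsilon_*$. □
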